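\documentclass[11pt, letterpaper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{setspace}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Mar}{Mar}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bth}{{\boldsymbol{\theta}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
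\begin{frontmatter}
\title{Data-driven interdiction with deliberately withheld samples: a square-root law for the value of disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study interdiction games in which the follower optimizes on $k$ independent samples of its profit vector, chooses $h$ of them to withhold, and discloses the others truthfully. The \textit{value of disclosure} is the reduction in expected loss that a leader who knows the true distribution can guarantee by using the disclosed samples, measured relative to the range of the loss. Suppose that the leader has at most $M$ decisions, and that the follower ignores the order of its samples and has at most $T \geq k$ possible response policies. We prove that, for every distribution, the value of disclosure is at most $4\sqrt{k \ln M \ln T}/h$. Over general bounded losses, this bound, capped at one, is attained up to an absolute constant when $k$ is large, $h \leq k/48$ and $M \geq k^7$. The upper bound rests on a coupling under which data sets of many different kinds share one large subsample. For linear interdiction with a risk-neutral sample average follower, it follows that withholding $\sqrt{k}$ times a polynomial in the problem dimensions makes the remaining data almost worthless. If the profits have a fixed density on a known box, then an explicit strategy achieves this without knowing the density, provided that $h/\sqrt{k} \to \infty$. Risk aversion can reverse the conclusion. For a follower that maximizes the empirical conditional value-at-risk at any fixed positive confidence level, we construct flow interdiction instances with $O(\log k)$ arcs in which one sample, selected by the follower, is almost as valuable as the entire data set.
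\end{abstract}

\begin{keyword}
Bilevel optimization; Interdiction; Information asymmetry; Selective disclosure; Conditional value-at-risk
\end{keyword}
\end{frontmatter}
\onehalfspacing

\section{Introduction} \label{sec: intro}
In an interdiction game, a \textit{leader} disables some of the activities available to a \textit{follower}, who then makes the best use of what is left; see the survey in \cite{Smith2020}. The standard linear model is
\begin{equation} \label{eq: DI}
\mbox{[\textbf{DI}]:} \quad \min_{\bx \in X} \; \max_{\by \in Y(\bx)} \; \bc^\top \by, \qquad X \subseteq \{0,1\}^m, \quad Y(\bx) = \big\{\by \in \R^n_+ : \mathbf{F}\by + \mathbf{L}\bx \leq \mathbf{f}\big\},
\end{equation}
where $\mathbf{F}$ has $d \geq 1$ rows. Throughout, we assume the following:
\begin{itemize}
\item[\textbf{A1}.] The leader has at least two decisions, and every $Y(\bx)$, $\bx \in X$, is a non-empty polytope.
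\end{itemize}

Ketkov and Prokopyev \cite{Ketkov2025} introduce a version of [\textbf{DI}] in which $\bc$ is random and each decision-maker estimates its distribution from a separate data set. The follower's response then depends on the accidents of its sample, and a leader who sees that sample can exploit them. They observe that the follower therefore has a reason to keep some of its data secret, and they propose a \textit{semi-pessimistic} model for a leader who knows only a part of it. In their experiments with a risk-averse follower, ignorance of the follower's data can cost the leader much more than ignorance of the distribution. This cost falls as more samples are shared.

In that study, however, the follower has no say in \textit{which} samples are shared. A follower that hides data on purpose will also select what to hide. We ask how many samples it must withhold before the rest, although genuine, stop helping the leader.

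\subsection{Related literature}
\textbf{Interdiction with asymmetric information.} Bayrak and Bailey \cite{Bayrak2008} consider an evader that misperceives arc lengths, and Hartmann and Naghizadeh \cite{Hartmann2026} consider one that relies on a learned cost estimate. In \cite{Borrero2019}, the leader learns the follower's parameters from repeated play. Lei~et~al.~\cite{Lei2018} let the two players evaluate opposite tails of one random payoff by the conditional value-at-risk (CVaR), and \cite{Ketkov2025} adds Wasserstein ambiguity sets \cite{Esfahani2018} to this convention. Games whose players learn from samples are studied more generally in \cite{Bai2021, Liang2020}. In these models, the follower does not select the samples that the leader sees.

\textbf{Selective disclosure.} The theory of verifiable disclosure goes back to Grossman \cite{Grossman1981} and Milgrom \cite{Milgrom1981}. The closest models are those in which a sender reports a subset of its observations \cite{DiTillio2021, Gao2022, Zhang2019}. There, the receiver wants to learn the \textit{distribution} behind the data. Our leader may already know the distribution and wants to learn about the \textit{realized sample}, because the sample determines what the follower does. Strack and Yang \cite{Strack2024} characterize signals that are independent of a protected attribute, but such signals need not be subsets of a data set.

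\textbf{Altering and deleting samples.} If samples may be \textit{replaced}, then a square-root law follows from concentration of measure. By Marton's inequality \cite{Marton1986}, replacing $\sqrt{(k/2) \ln T}$ of $k$ samples on average suffices to make a data set independent of any statistic with $T$ values; see \cite{Mahloujifar2019} for related poisoning attacks. Broderick~et~al.~\cite{Broderick2020} show that dropping a small fraction of the data can overturn the conclusions drawn from smooth estimators. Neither result bounds what an arbitrary leader can infer from a selected subsample. Deletion cannot create evidence, and Theorem~\ref{thm: lower} below shows that it obeys a different law from replacement.

\subsection{Our approach and contributions}
We let the follower withhold any $h$ of its $k$ samples. We then compare the best guarantee available to the leader with the expected loss of the best decision that ignores the disclosed data. The difference, $\Delta_h$, is the \textit{value of disclosure}. Let $R$ be the range of the leader's loss, and say that two data sets have the same \textit{type} if they lead to the same loss under every leader's decision. Our results are as follows:
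\begin{itemize}
\item If $|X| \leq M$ and there are at most $T \geq k$ types, then $\Delta_h \leq 4R\sqrt{k \ln M \ln T}/h$ (Theorem~\ref{thm: upper}). This holds for every distribution and for every follower that ignores the order of its samples. One withholding strategy works against all rules of the leader, including randomized ones.

\item The dependence on all four parameters is exact. For large $k$, $h \leq k/48$, $M \geq k^7$ and $T \geq k$, the largest possible value of $\Delta_h / R$ over general bounded losses is of order
\[ \min\Big\{1, \; \frac{\sqrt{k \ln M \ln T}}{h}\Big\} \]
(Theorems~\ref{thm: upper} and~\ref{thm: lower}).

\item A risk-neutral sample average follower in (\ref{eq: DI}) can ensure $\Delta_h \leq \epsilon R$ by withholding $O\big(\epsilon^{-1}\sqrt{km(n(n+d) + \ln k)}\big)$ samples (Theorem~\ref{thm: neutral}). The same is true under $\ell_1$-Wasserstein ambiguity on a box. If $\bc$ has a fixed density on a known box and $h/\sqrt{k} \to \infty$, then an explicit strategy succeeds with no knowledge of the density or of the game (Theorem~\ref{thm: explicit}).

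\item No such polynomial bound holds for a follower that maximizes the empirical CVaR. For $k \geq 100|X|$, the number of samples that it must withhold in the worst case is $\sqrt{k|X|}$ up to logarithmic factors, even on networks with $O(\log |X|)$ arcs. For $|X| \gg k$, withholding all samples but one may achieve almost nothing (Corollary~\ref{cor: any} and Theorem~\ref{thm: averse}).
\end{itemize}

The main tool is Lemma~\ref{lem: coupling}. It shows that about $h^2/(k \ln T)$ data sets, each conditioned on a prescribed type of probability about $1/T$, can be coupled so that they share $k-h$ samples with high probability. The follower can thus hide its own type among that many decoys. The proof applies the Harris inequality to a Poisson sample. To our knowledge, the lemma and the bounds above are new.

The scope of the results is limited in three ways. First, the leader knows the true distribution, so $\Delta_h$ does not include the benefit of the disclosed samples for estimating it. Second, the leader learns nothing about a withheld sample beyond its support, whereas \cite{Ketkov2025} also allows narrower intervals. Third, the strategy of Theorem~\ref{thm: upper} depends on the true distribution, and we do not claim that it is efficient. It serves to bound what the leader can guarantee.

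Section~\ref{sec: model} defines the game, and Section~\ref{sec: general} proves the matching bounds. Sections~\ref{sec: neutral} and~\ref{sec: averse} treat risk-neutral and risk-averse followers. Section~\ref{sec: conclusion} lists open questions.

\textbf{Notation.} Bold symbols stand for vectors, matrices and tuples of samples. We write $\Q^k$ for a product measure and $\mathrm{Bin}(k,p)$ for a binomial random variable. A set or a function on $S^k$ is \textit{symmetric} if it is invariant under permutations of the $k$ samples.

\section{Model setup and assumptions} \label{sec: model}
\textbf{Data-driven follower.} Let $\bc$ have distribution $\Q^*$ on a Borel set $S \subseteq \R^n$.
\begin{itemize}
\item[\textbf{A2}.] The follower's data set $\bC = (\bc^{(1)}, \ldots, \bc^{(k)})$ consists of $k \geq 3$ independent samples from $\Q^*$.
\end{itemize}
As in \cite{Ketkov2025}, the follower answers $\bx$ with an element of
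\begin{equation} \label{eq: follower}
Y^*(\bx, \bC) := \argmax_{\by \in Y(\bx)} \; \inf_{\Q \in \mathcal{Q}_f(\bC)} \rho_f(\by, \Q).
\end{equation}
Here, $\rho_f(\by,\Q)$ is the mean of the lowest $(1-\alpha_f)$-fraction of the outcomes of $\bc^\top\by$ under $\Q$. The set $\mathcal{Q}_f(\bC)$ consists of the distributions on $S$ within type-1 Wasserstein distance $\varepsilon_f$ of the empirical distribution. The follower is \textit{risk-neutral} if $\alpha_f = 0$ and \textit{ambiguity-free} if $\varepsilon_f = 0$.

Given a loss function $\ell$, the leader incurs
\[ \Psi(\bx, \bC) := \min\big\{\ell(\bx, \by) : \by \in Y^*(\bx, \bC)\big\}. \]
The main example is the out-of-sample criterion of \cite{Ketkov2025}, namely $\ell(\bx,\by) = \rho_l(\by, \Q^*)$, the mean of the highest $(1-\alpha_l)$-fraction of the outcomes of $\bc^\top \by$. Our general upper bound uses only the following properties of $\Psi$, and so it also covers integer followers and pessimistic tie-breaking.
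\begin{itemize}
\item[\textbf{A3}.] The functions $\Psi(\bx, \cdot)$, $\bx \in X$, are Borel and symmetric, and they take values in a common interval of length $R > 0$.
\end{itemize}
The \textit{type} of $\bC$ is the vector $(\Psi(\bx,\bC))_{\bx \in X}$. An instance has \textit{at most $T$ types} if this vector almost surely lies in a fixed set of at most $T$ elements. This is the case, in particular, if there are at most $T$ distinct response policies $\bx \mapsto Y^*(\bx,\bC)$.

\textbf{Deliberate withholding.} Fix $h \in \{0, \ldots, k\}$. A \textit{strategy} $\sigma$ of the follower is a measurable, possibly randomized, way of reordering $\bC$ after seeing it. The first $k-h$ samples in the new order form the disclosed data set $\bD$. A \textit{rule} $\varphi$ of the leader is a measurable map from $\bD$ to a distribution on $X$. Rules may depend on $\Q^*$, and the follower does not observe the leader's randomization. An independent data set held by the leader is one form of such randomization. The leader's best guarantee is
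\begin{equation} \label{eq: WI}
\mbox{[\textbf{WI}]:} \quad z_h := \inf_{\varphi} \; \sup_{\sigma} \; \E_{\varphi,\sigma}\big\{\Psi(\bx, \bC)\big\}.
\end{equation}
The two extreme cases are full disclosure, $z_0 = \E\{\min_{\bx} \Psi(\bx,\bC)\}$, and full secrecy, $z_k = \min_{\bx} \E\{\Psi(\bx,\bC)\}$. The value of disclosure is
\[ \Delta_h := z_k - z_h \in [0, R]. \]
Each of our upper bounds on $\Delta_h$ comes from one strategy that works against all rules, and each lower bound comes from one rule that works against all strategies. The bounds therefore remain valid if the infimum and the supremum in (\ref{eq: WI}) are exchanged.

\begin{example} \label{ex: 1}
The follower distributes one unit among three items with profits $1+\xi$, $1-\xi$ and $1$, where $\xi$ is a uniform random sign. The leader blocks one of the first two items. Let $\alpha_f = \varepsilon_f = 0$, $\ell = \rho_l$, $\alpha_l = 1/2$, $k = 10001$ and $h = 401$. The leader's loss is $2$ if the open risky item has sample mean above $1$, and it is $1$ otherwise. Hence, $z_0 = 1$ and $z_k = 1.5$.

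If the withheld samples are chosen at random, then the leader can block the item that looks better in $\bD$. By the normal approximation, its expected loss is about $1 + \pi^{-1}\arcsin\sqrt{h/k} \approx 1.06$. A deliberate follower instead discloses $4800$ samples of each sign, in a fixed order. By Hoeffding's inequality, this is possible with probability above $0.999$, and in that event every rule errs half of the time. Thus, $z_h \geq 1.499$, although $96\%$ of the data are disclosed. \hfill$\square$
\end{example}

In Example~\ref{ex: 1}, the follower has one statistic to balance. In general, the leader chooses among exponentially many decisions, and each of them may test a different, discontinuous function of the data.

\section{Value of disclosure} \label{sec: general}
\subsection{A common subsample}
Let $1 \leq h \leq k-1$ and $q := k-h$. All integrals and densities in this section are taken with respect to powers of $\Q^*$. For a function $g$ on $S^k$, let $\Sym g$ be its average over the $k!$ permutations of the samples. Let $\Mar g$ be the function on $S^q$ obtained by integrating out the last $h$ samples.

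We use the Harris inequality \cite{Harris1960} in its form for Poisson processes \cite[Theorem~20.4]{Last2017}: if each of the events $E_1, \ldots, E_r$ is preserved when points are deleted, then $\Prob(E_1 \cap \cdots \cap E_r) \geq \prod_j \Prob(E_j)$. We also use two standard facts about a Poisson variable $N$ with integer mean $k$:
\begin{equation} \label{eq: poisson}
\Prob(N \leq k) \geq \tfrac{1}{2} \quad \mbox{and} \quad \Prob(N \leq k-h) \leq e^{-h^2/(2k)}.
\end{equation}

\begin{lemma} \label{lem: coupling}
Let $B_1, \ldots, B_r \subseteq S^k$ be symmetric Borel sets, not necessarily distinct, with probabilities $p_1, \ldots, p_r > 0$. Then there are probability densities $g_1, \ldots, g_r$ on $S^k$ and a function $\gamma \geq 0$ on $S^q$ such that, almost everywhere,
\[ \Sym g_j = \frac{\mathbf{1}_{B_j}}{p_j} \quad \mbox{and} \quad \Mar g_j \geq \gamma \qquad \forall j \in \{1,\ldots,r\}, \]
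and
\begin{equation} \label{eq: coupling}
1 - \int \gamma \; \leq \; 2\, e^{-h^2/(2kr)} \prod_{j=1}^r p_j^{-1/r}.
\end{equation}
\end{lemma}
\begin{proof}
\textit{A maximal partial coupling.} Put $f_j := \mathbf{1}_{B_j}/p_j$. Consider all tuples $(\tilde g_1, \ldots, \tilde g_r, \gamma)$ such that
\[ \tilde g_j \geq 0, \qquad \Sym \tilde g_j \leq f_j, \qquad \Mar \tilde g_j = \gamma \qquad \forall j. \]
They form a closed convex set in a product of $L^2$ spaces. This set contains zero, and it is bounded because $\tilde g_j \leq k!/p_j$. It is therefore weakly compact, and we may fix a tuple that maximizes $\int \gamma$.

Let $\epsilon := 1 - \int\gamma$ and $u_j := f_j - \Sym \tilde g_j$. We choose symmetric Borel versions with $0 \leq u_j \leq 1/p_j$, and we note that $\int u_j = \epsilon$. The densities $g_j := \tilde g_j + u_j$ satisfy the first two requirements, so it remains to bound $\epsilon$.

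Let $v_j := \Mar u_j$ and $A_j := \{v_j > 0\} \subseteq S^q$. We claim that $A := \bigcap_j A_j$ is a null set. Define $w_j := (\min_i v_i)/v_j$ on $A$ and $w_j := 0$ elsewhere, and view $w_j$ as a function of the first $q$ samples. Since $0 \leq w_j \leq 1$ and $u_j$ is symmetric, we have $\Sym(u_j w_j) \leq u_j$. Also, $\Mar(u_j w_j) = \min_i v_i$ for every $j$. Adding $u_j w_j$ to $\tilde g_j$ for all $j$ thus preserves feasibility and increases $\int \gamma$ by $\int \min_i v_i$. By maximality, this integral is zero, which proves the claim.

\textit{Decreasing events.} Call a finite sequence in $S$ \textit{$j$-admissible} if every $q$-tuple of its entries, taken from distinct positions, belongs to $A_j$. Sequences of length below $q$ are $j$-admissible. The property does not depend on the order of the entries, and it is preserved when entries are deleted.

By Fubini's theorem, for almost every $\bC$ with $u_j(\bC) > 0$, the first $q$ samples of $\bC$ form a tuple in $A_j$. Since $u_j$ is symmetric, the same holds for any $q$ distinct positions. Consequently,
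\begin{equation} \label{eq: admissible}
\Prob(\bC \mbox{ is $j$-admissible}) \; \geq \; \Prob\big(u_j(\bC) > 0\big) \; \geq \; p_j \int u_j \; = \; p_j \epsilon.
\end{equation}

\textit{Poisson sample.} Let $\boldsymbol{\xi}_1, \boldsymbol{\xi}_2, \ldots$ be independent samples from $\Q^*$, and let $N$ be an independent Poisson variable with mean $k$. The first $N$ samples form a Poisson process with intensity $k\Q^*$. Let $E_j$ be the event that they are $j$-admissible. This event occurs whenever $N \leq k$ and the first $k$ samples are $j$-admissible. Hence, $\Prob(E_j) \geq p_j\epsilon/2$ by (\ref{eq: poisson}) and (\ref{eq: admissible}).

If all the events $E_j$ occur and $N \geq q$, then $(\boldsymbol{\xi}_1, \ldots, \boldsymbol{\xi}_q)$ lies in the null set $A$. The Harris inequality now gives
\[ \prod_{j=1}^r \frac{p_j \epsilon}{2} \; \leq \; \Prob\Big(\bigcap_{j=1}^r E_j\Big) \; \leq \; \Prob(N < k-h) \; \leq \; e^{-h^2/(2k)}. \]
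Taking $r$-th roots yields (\ref{eq: coupling}).
\end{proof}

\subsection{Upper bound}
Lemma~\ref{lem: coupling} lets the follower make its type look like a uniform draw from a list of $r$ independent types. A leader who is shown that list faces a sample average problem with $r$ scenarios. Its advantage is the usual optimistic bias of such a problem \cite{Mak1999}, which is small once $r \gg \ln|X|$. The same sampling argument produces sparse strategies in matrix games \cite{Lipton1994}.

\begin{theorem} \label{thm: upper}
Let Assumptions \textbf{A1}--\textbf{A3} hold and $1 \leq h \leq k-1$. Suppose that $|X| \leq M$ and that there are at most $T$ types. Then, for every integer $r \geq 1$, the follower has a strategy under which every rule of the leader has expected loss at least
\begin{equation} \label{eq: upper r}
z_k - R\Big(\sqrt{\frac{\ln M}{2r}} + 2T e^{-h^2/(2kr)}\Big).
\end{equation}
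In particular, if $T \geq k$, then
\begin{equation} \label{eq: upper}
\Delta_h \leq 4R\, \frac{\sqrt{k \ln M \ln T}}{h}.
\end{equation}
\end{theorem}
\begin{proof}
After a shift, we may assume that $0 \leq \Psi \leq R$. For each type $t$ of positive probability $p_t$, let $B_t$ be the symmetric set of data sets of that type, and write $\Psi(\bx,t)$ for the loss on $B_t$. For each list $\bt = (t_1, \ldots, t_r)$ of such types, apply Lemma~\ref{lem: coupling} to $B_{t_1}, \ldots, B_{t_r}$ and denote the resulting functions by $g_{\bt,j}$ and $\gamma_{\bt}$.

\textit{The strategy.} Let $\bC$ have type $t$. The follower draws $J$ uniformly from $\{1,\ldots,r\}$, sets $t_J := t$, and draws the other entries of $\bt$ independently from the distribution of types. It then applies each permutation $\pi$ to its data with probability $p_t\, g_{\bt,J}(\pi\bC)/k!$. These numbers sum to $p_t \Sym g_{\bt,J}(\bC)$, which equals one almost surely. On the exceptional null set, the follower keeps the original order.

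The list $\bt$ has independent entries and is independent of $J$. Given $\bt$ and $J$, the original data set has density $\mathbf{1}_{B_{t_J}}/p_{t_J}$. Each of the $k!$ permutations contributes $g_{\bt,J}/k!$ to the density of the reordered data set, so that this density is $g_{\bt,J}$. Hence, $\bD$ has conditional density at least $\gamma_{\bt}$, whatever the value of $J$.

\textit{The leader's loss.} For every rule $\varphi$, nonnegativity of $\Psi$ gives
\begin{align*}
\E\{\Psi(\bx,\bC)\} &\geq \E_{\bt}\Big\{\int \gamma_{\bt}(\bD) \sum_{\bx \in X} \varphi(\bx \mid \bD)\, \frac{1}{r}\sum_{j=1}^r \Psi(\bx,t_j) \; \Q^{*q}(\mathrm{d}\bD)\Big\} \\
&\geq \E_{\bt}\Big\{\min_{\bx \in X} \frac{1}{r}\sum_{j=1}^r \Psi(\bx,t_j)\Big\} - R\, \E_{\bt}\Big\{1 - \int\gamma_{\bt}\Big\}.
\end{align*}
For each $\bx$, the average in the first term has mean at least $z_k$. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $R^2/(4r)$. The maximal inequality for $M$ sub-Gaussian variables shows that the first term is at least $z_k - R\sqrt{\ln M/(2r)}$. For the second term, the inequality of arithmetic and geometric means gives
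\[ \E_{\bt}\Big\{\prod_{j=1}^r p_{t_j}^{-1/r}\Big\} \leq \E_{\bt}\Big\{\frac{1}{r}\sum_{j=1}^r \frac{1}{p_{t_j}}\Big\} \leq T. \]
Together with (\ref{eq: coupling}), this proves (\ref{eq: upper r}).

\textit{Choice of $r$.} Let $\epsilon := 4\sqrt{k\ln M \ln T}/h$. If $\epsilon \geq 1$, then (\ref{eq: upper}) is trivial. Otherwise, take
\[ r := \Big\lceil \frac{2\ln M}{\epsilon^2} \Big\rceil \leq \frac{4 \ln M}{\epsilon^2} = \frac{h^2}{4k\ln T}. \]
The first error term in (\ref{eq: upper r}) is at most $\epsilon/2$. The second is at most $2/T \leq 2/k \leq \epsilon/2$.
\end{proof}

Apart from $\Q^*$ and $r$, the strategy depends only on the partition of the data sets into types. If we partition them by response policy, then the same strategy works for all loss functions at once. In particular, it also protects the follower's own out-of-sample profit.

\begin{corollary} \label{cor: any}
Under Assumptions \textbf{A1}--\textbf{A3}, with no restriction on the number of types,
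\[ \Delta_h \leq 5R\, \frac{\sqrt{k\,|X| \ln|X| \ln(k+1)}}{h} \qquad \forall h \in \{1, \ldots, k-1\}. \]
\end{corollary}
\begin{proof}
Assume that $0 \leq \Psi \leq R$, and round $\Psi$ down to multiples of $R/k$. This changes $\Delta_h$ by at most $R/k$ and leaves at most $(k+1)^{|X|}$ types. Now apply (\ref{eq: upper}).
\end{proof}

\subsection{Lower bound}
The product of logarithms in (\ref{eq: upper}) is necessary. The reason is that disclosed samples can \textit{rule out} many types at once, and the follower must pay separately to keep each of them plausible.

We use the following consequence of the Cauchy--Schwarz inequality. For an event $E$ and distributions $\Prob' \ll \Prob$,
\begin{equation} \label{eq: CS}
\Prob'(E)^2 \leq \Prob(E)\; \E_{\Prob}\big\{(\mathrm{d}\Prob'/\mathrm{d}\Prob)^2\big\}.
\end{equation}
The next lemma is a version of a known property of random polytopes \cite{Giannopoulos2002}. We include a short proof.

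\begin{lemma} \label{lem: menu}
For every integer $s \geq 1$ and every $\epsilon \in (0, 1/2]$, there is a set $\mathcal{A} \subseteq \{-1,1\}^s$ whose convex hull contains $[-\epsilon,\epsilon]^s$ and which satisfies $|\mathcal{A}| \leq 2(s+1)^2\epsilon^{-2}e^{4\epsilon^2 s}$.
\end{lemma}
\begin{proof}
For $\bw \neq \mathbf{0}$, let $E_{\bw} := \{\ba \in \{-1,1\}^s : \bw^\top\ba \geq \epsilon\Vert\bw\Vert_1\}$. By separation, it suffices that $\mathcal{A}$ meets every $E_{\bw}$. Let $\Prob$ be the uniform distribution, and let $\Prob'$ have independent coordinates with means $2\epsilon\,\mathrm{sign}(w_i)$. Under $\Prob'$, the variable $\bw^\top\ba/\Vert\bw\Vert_1$ has mean $2\epsilon$ and is at most $1$, so that $\Prob'(E_{\bw}) \geq \epsilon$. The second moment in (\ref{eq: CS}) is at most $(1+4\epsilon^2)^s$. Hence, $\Prob(E_{\bw}) \geq p := \epsilon^2e^{-4\epsilon^2s}$.

By Sauer's lemma, halfspaces cut out at most $2^{(s+1)^2}$ subsets of $\{-1,1\}^s$. A sample of $\lceil (s+1)^2/p\rceil$ independent uniform points therefore misses some $E_{\bw}$ with probability at most $(2/e)^{(s+1)^2} < 1$.
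\end{proof}

\begin{theorem} \label{thm: lower}
There are absolute constants $c_0 > 0$ and $k_0$ with the following property. Let $k \geq k_0$, $1 \leq h \leq k/48$, $M \geq k^7$ and $T \geq k$. Then some instance with a risk-neutral ambiguity-free follower, a bounded loss $\ell(\bx,\by)$, at most $M$ leader's decisions and at most $T$ types satisfies
\[ \Delta_h \geq c_0 R\, \min\Big\{1, \; \frac{\sqrt{k\ln M\ln T}}{h}\Big\}. \]
\end{theorem}
\begin{proof}
\textit{The instance.} Let $s_0$ be a sufficiently large absolute constant. We use $n = Gs$ items, divided into $G$ groups of size $s \geq s_0$, and a number $\epsilon \in (0,1/2]$. These parameters are chosen at the end of the proof so that
\begin{equation} \label{eq: parameters}
576\,h^2/k \; \leq \; n\ln s \; \leq \; k.
\end{equation}
In each sample, one uniformly chosen item \textit{fails} and has profit $0$, while the others have profit $1$. To break ties, we add independent uniform noise from $[0, 1/(2k)]$ to all profits.

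Take $\mathcal{A}$ from Lemma~\ref{lem: menu}. The leader selects a group $g$ to leave open and a plan $\ba \in \mathcal{A}$. The follower distributes one unit among the items of the open group. With one binary variable for each pair $(g,\ba)$, the feasible sets have the form (\ref{eq: DI}). The leader's loss is
\[ \ell\big((g,\ba),\by\big) := \frac{1}{2}\sum_{i=1}^s (a_i - \bar a)\,y_{gi} \in [-1,1], \qquad \bar a := \frac{1}{s}\sum_{i=1}^s a_i, \]
and we set $R = 2$. Almost surely, each group $g$ has a unique item $i_g$ with the largest sample mean. This item has the fewest failures in its group, and it is uniformly distributed by symmetry. Thus, $z_k = 0$, and there are at most $s^G$ types.

\textit{The leader's rule.} Let $\lambda := k/n$ and $\delta := \sqrt{\lambda\ln s}/6$. By (\ref{eq: parameters}), we have $\delta n \geq 4h$ and $3\delta \leq \lambda/2$. Let $U$ be the set of items with at most $\lambda - 2\delta$ failures in $\bD$. The leader opens a uniformly random group. It draws $\ba$ from a distribution on $\mathcal{A}$ whose mean is $-\epsilon$ on the items of that group that lie in $U$, and $0$ on its other items. Against any strategy, the expected loss is
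\begin{equation} \label{eq: loss of rule}
-\frac{\epsilon}{2}\Big(\frac{1}{G}\sum_{g=1}^G \Prob(i_g \in U) - \frac{\E|U|}{n}\Big).
\end{equation}

\textit{The set $U$ is small.} The number $N_i$ of failures of item $i$ in $\bC$ is $\mathrm{Bin}(k,1/n)$. By Chebyshev's inequality, $\Prob(N_i \leq \lambda - \delta) \leq 36/\ln s$. An item with $N_i > \lambda - \delta$ enters $U$ only if more than $\delta$ of its failures are withheld, and this can happen for at most $h/\delta$ items. Hence,
\[ \frac{\E|U|}{n} \leq \frac{36}{\ln s} + \frac{1}{4}. \]

\textit{The set $U$ usually contains the response.} If some item of group $g$ has $N_i \leq \lambda - 2\delta$, then $i_g \in U$ under every strategy. To estimate the probability of this event for one item, apply (\ref{eq: CS}) with the failure probability lowered from $1/n$ to $(\lambda - 3\delta)/k$. Under the new distribution, the event has probability at least $1 - 36/\ln s \geq 1/2$. The second moment of the likelihood ratio is at most
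\[ \Big(1 + \frac{18\delta^2}{k\lambda}\Big)^k \leq e^{18\delta^2/\lambda} = \sqrt{s}. \]
Thus, $\Prob(N_i \leq \lambda - 2\delta) \geq 1/(4\sqrt{s})$. Multinomial counts are negatively associated \cite{JoagDev1983}, so the probability that all of them exceed a threshold is at most the product of the individual probabilities. It follows that $\Prob(i_g \in U) \geq 1 - e^{-\sqrt{s}/4}$.

For large $s_0$, the two estimates show that (\ref{eq: loss of rule}) is at most $-\epsilon/4$. That is, $\Delta_h \geq \epsilon R/8$.

\textit{Choice of parameters.} Let $K := 576h^2/k$, so that $K \leq k/4$, and set
\[ s := \max\Big\{s_0, \Big\lceil\frac{2K}{\ln T}\Big\rceil\Big\}, \qquad G := \Big\lceil\frac{K}{s\ln s}\Big\rceil, \qquad \epsilon := \min\Big\{\frac{1}{2}, \sqrt{\frac{\ln M}{8s}}\Big\}. \]
Either $s = s_0$ or $s \leq 4K/\ln T$. For large $k_0$, both cases give $s \leq k \leq T$ and $s\ln s \leq k$. If $G = 1$, then (\ref{eq: parameters}) and $s^G \leq T$ follow at once. If $G \geq 2$, then $K \leq n\ln s \leq 2K$ and $G\ln s \leq 2K/s \leq \ln T$, with the same conclusions. Moreover, $\epsilon^{-2} \leq 8s$ and $e^{4\epsilon^2 s} \leq \sqrt{M}$, so that
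\[ |X| = G\,|\mathcal{A}| \leq 64\,Gs^3\sqrt{M} \leq 64\,k^3\sqrt{M} \leq M. \]
Finally, if $s = s_0$, then $\epsilon$ is bounded below by an absolute constant. Otherwise, $s \leq 2304h^2/(k\ln T)$, and hence $\epsilon \geq \min\{1/2, \sqrt{k\ln M\ln T}/(136h)\}$.
\end{proof}

The loss in this construction depends on $\bx$ directly, as in an inspection game, and we have not optimized the constants. Section~\ref{sec: averse} gives a lower bound for the CVaR loss $\rho_l$.

\section{Risk-neutral follower} \label{sec: neutral}
\subsection{A polynomial bound for every distribution}
The data of a risk-neutral follower enter its linear program only through the objective. As a result, $\ln T$ is polynomial in the problem dimensions, however many decisions the leader has.

\begin{lemma} \label{lem: types}
Let $\mathbf{A} \in \R^{d' \times n'}$ have rank $n'$, and let $P(\bx) := \{\mathbf{v} : \mathbf{A}\mathbf{v} \leq \mathbf{b}(\bx)\}$ be non-empty for every $\bx \in X$. Let $\bw$ range over the objective vectors that are bounded above on all these polyhedra. Then there are at most $2^{n'(d'+1)}$ distinct maps $\bx \mapsto \argmax\{\bw^\top\mathbf{v} : \mathbf{v} \in P(\bx)\}$.
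\end{lemma}
\begin{proof}
For every set of $n'-1$ linearly independent rows of $\mathbf{A}$, fix a vector that spans their kernel. This gives $\nu < 2^{d'}$ vectors. Every edge and every extreme ray of every $P(\bx)$ is parallel to one of them. A vertex is optimal if and only if no incident edge, bounded or not, improves the objective. The optimal face is generated by the optimal vertices and the extreme rays orthogonal to $\bw$. Hence, the map is determined by the signs of $\nu$ linear forms in $\bw$.

Let $a(\nu,n')$ be the largest possible number of such sign vectors. Adding a nonzero form splits an existing sign class into at most three parts, and it does so only if that class meets the kernel of the form. Thus, $a(\nu,n') \leq a(\nu-1,n') + 2a(\nu-1,n'-1)$, with $a(0,\cdot) = a(\cdot,0) = 1$. By induction, $a(\nu,n') \leq (2\nu+1)^{n'} \leq 2^{n'(d'+1)}$.
\end{proof}

\begin{theorem} \label{thm: neutral}
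Let Assumptions \textbf{A1}--\textbf{A3} hold and $\alpha_f = 0$. Suppose that either $\varepsilon_f = 0$, or $S$ is a compact box and the Wasserstein distance uses the $\ell_1$-norm. Then, for every $\Q^*$ and every $h \in \{1,\ldots,k-1\}$,
\[ \Delta_h \leq 9R\, \frac{\sqrt{k\,m\,\big(n(n+d) + \ln k\big)}}{h}. \]
\end{theorem}
\begin{proof}
Let $\bar\bc$ be the sample mean. If $\varepsilon_f = 0$, then the follower maximizes $\bar\bc^\top\by$, and Lemma~\ref{lem: types} applies with $n' = n$ and $d' = n+d$.

In the second case, let $\underline{\bc}$ be the lower corner of $S$. Every distribution in $\mathcal{Q}_f(\bC)$ has its mean in $S$ and within $\ell_1$-distance $\varepsilon_f$ of $\bar\bc$. Conversely, contracting each coordinate towards $\underline{\bc}$ lowers the mean by any $\boldsymbol{\zeta}$ with $\mathbf{0} \leq \boldsymbol{\zeta} \leq \bar\bc - \underline{\bc}$, at transportation cost $\mathbf{1}^\top\boldsymbol{\zeta}$. Since $\by \geq \mathbf{0}$, the follower's objective is the minimum of $(\bar\bc - \boldsymbol{\zeta})^\top\by$ over all such $\boldsymbol{\zeta}$ with $\mathbf{1}^\top\boldsymbol{\zeta} \leq \varepsilon_f$. By linear programming duality, $Y^*(\bx,\bC)$ is the projection of the optimal set of
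\[ \max_{\by,\mathbf{u},\lambda}\Big\{\bar\bc^\top\by - \varepsilon_f\lambda - (\bar\bc - \underline{\bc})^\top\mathbf{u} : \; \by \in Y(\bx), \; \mathbf{u} \geq \by - \lambda\mathbf{1}, \; \mathbf{u} \geq \mathbf{0}, \; \lambda \geq 0\Big\}. \]
Lemma~\ref{lem: types} now applies with $n' = 2n+1$ and $d' = d+3n+1$.

In both cases, $n'(d'+1) \leq 9n(n+d)$. The claim follows from (\ref{eq: upper}) with $M = 2^m$ and $T = k\,2^{9n(n+d)}$.
\end{proof}

The semi-pessimistic model of \cite{Ketkov2025} and its scenario-based discretization are both rules in our sense, provided that the withheld samples are known only to lie in $S$. Once the bound of Theorem~\ref{thm: neutral} falls below $\epsilon R$, neither of them can guarantee an expected loss below $z_k - \epsilon R$. A leader who can sample from $\Q^*$ comes close to this value without using $\bD$. Indeed, minimizing the average of $\Psi$ over $r$ simulated data sets gives expected loss at most $z_k + R\sqrt{\ln|X|/(2r)}$, by the maximal inequality used in Theorem~\ref{thm: upper}.

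\subsection{Withholding without knowledge of the distribution}
A data-driven follower does not know $\Q^*$, and so it cannot run the strategy of Theorem~\ref{thm: upper}. It can instead bias the disclosed sample in a secret random direction. The leader is then unable to separate this bias from the follower's sampling error. We need one more assumption, in which the box is normalized for convenience:
\begin{itemize}
\item[\textbf{A4}.] The distribution $\Q^*$ does not depend on $k$ and has a Lebesgue density on $S = [-1,1]^n$.
\end{itemize}
Let $h = h(k) < k$ satisfy $h/\sqrt{k} \to \infty$, and put
\[ h_1 := \lfloor h/2\rfloor, \qquad h_2 := \big\lceil (h\sqrt{k})^{1/2}\big\rceil, \qquad \eta := \frac{h_2}{4k}, \qquad k' := k - h_1, \qquad q' := k' - h_2. \]
Then $h_2/\sqrt{k} \to \infty$, $h_2/h_1 \to 0$ and $\eta \to 0$. For large $k$, we also have $q' \geq k-h$ and $q' \geq k/4$. The follower proceeds as follows:
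\begin{itemize}
\item[(\textit{i})] It shuffles the data and sets $h_1$ samples aside.
\item[(\textit{ii})] It draws $\bth := (\eta/n)\mathbf{u}$, where the $u_i$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$.
\item[(\textit{iii})] It marks each of the other $k'$ samples $\bc$ independently with probability $e^{\bth^\top\bc - \eta} \in [e^{-2\eta},1]$.
\item[(\textit{iv})] If at least $q'$ samples are marked, it discloses the first $k-h$ of them. Otherwise, it discloses the first $k-h$ samples of the shuffled data.
\end{itemize}

\begin{theorem} \label{thm: explicit}
Let Assumptions \textbf{A2} and \textbf{A4} hold and $h/\sqrt{k} \to \infty$. Under the strategy above, the total variation distance $\tau_k$ between the law of $(\bar\bc,\bD)$ and the product of its marginals tends to zero. Consequently, in every instance that satisfies \textbf{A3} and in which $\Psi$ depends on $\bC$ only through $\bar\bc$, every rule has expected loss at least $z_k - \tau_kR$.
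\end{theorem}
\begin{proof}
Let $\Q_{\bth}$ have density proportional to $e^{\bth^\top\bc}$ with respect to $\Q^*$. Denote its mean by $\bmu_{\bth}$ and its covariance matrix by $\bSig_{\bth}$, and write $\bmu$ and $\bSig \succ 0$ for the case $\bth = \mathbf{0}$.

Given $\bth$, the number $N$ of unmarked samples in step (\textit{iii}) is binomial, with mean and variance at most $2\eta k = h_2/2$. Thus, $N \leq h_2$ with probability $1 - o(1)$, uniformly in $\bth$. For each $\bth$, we condition on this event, which changes the joint law by $o(1)$ in total variation. Given $\bth$, the first $q'$ marked samples, denoted by $\bD'$, are then independent with law $\Q_{\bth}$. Also, $\bD$ is a function of $\bD'$. Write
\[ k\bar\bc = k'\bmu + \mathbf{W} + \mathbf{V} + \mathbf{Z}, \qquad \mathbf{W} := \sum_{\bc \in \bD'}(\bc - \bmu_{\bth}), \]
where $\mathbf{Z}$ is the sum of the samples set aside and $\mathbf{V}$ is the remainder.

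\textit{The remainder can be ignored.} Let $\boldsymbol{\nu}_{\bth}$ be the mean of an unmarked sample, and let $p_{\bth}$ be the probability of being unmarked. Since $\bmu = (1-p_{\bth})\bmu_{\bth} + p_{\bth}\boldsymbol{\nu}_{\bth}$, we obtain
\[ \E\{\mathbf{V} \mid \bth, N\} = (N - k'p_{\bth})(\boldsymbol{\nu}_{\bth} - \bmu_{\bth}). \]
Given $\bth$ and the marks, $\mathbf{V}$ is a constant plus a sum of $h_2$ independent bounded vectors. Hence, $\E\Vert\mathbf{V}\Vert_2^2 = O(h_2) = o(h_1)$.

The vector $\mathbf{Z}$ is independent of $(\mathbf{W},\mathbf{V},\bD')$. Normalized sums of i.i.d. vectors with a density and finite covariance converge to a normal law in total variation; this is Prokhorov's theorem, see \cite{Bally2016} for the multivariate case. Shifting $\mathbf{Z}$ by a vector of length $o(\sqrt{h_1})$ therefore changes its law by $o(1)$. It follows that $(k\bar\bc,\bD')$ is within $o(1)$ of $(k'\bmu + \mathbf{W} + \mathbf{Z},\bD')$ in total variation.

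\textit{The vector $\mathbf{W}$ is almost independent of $\bD'$.} We follow the entropic approach of Efroimovich \cite{Efroimovich1979}. Let $\bar\bSig := \E\bSig_{\bth}$. The prior density of $\bth$ has Fisher information matrix $(\pi n/\eta)^2\mathbf{I}$. The score of the posterior density given $\bD'$ is the prior score plus $\mathbf{W}$. Since $\E\{\mathbf{W} \mid \bth\} = \mathbf{0}$, the expected Fisher information matrix of the posterior is
\[ \mathbf{J} := q'\bar\bSig + (\pi n/\eta)^2\mathbf{I}. \]
Stam's inequality (see, e.g., \cite{Dembo1991}), after a linear change of variables, states that a density with Fisher information matrix $\mathbf{J}_0$ has differential entropy at least $\frac{1}{2}\ln\det(2\pi e\,\mathbf{J}_0^{-1})$. Since $\ln\det$ is concave, the conditional entropy satisfies $H(\bth \mid \bD') \geq \frac{1}{2}\ln\det(2\pi e\,\mathbf{J}^{-1})$.

For fixed $\bD'$, the map $\bth \mapsto \mathbf{W}$ is injective, because $\bmu_{\bth}$ is the gradient of a strictly convex function. Its Jacobian is $-q'\bSig_{\bth}$, and so $H(\mathbf{W} \mid \bD') = H(\bth \mid \bD') + \E\ln\det(q'\bSig_{\bth})$. Moreover, $\E\{\mathbf{W}\mathbf{W}^\top\} = q'\bar\bSig$. The expected relative entropy of the conditional law of $\mathbf{W}$ with respect to $\mathcal{N}(\mathbf{0},q'\bar\bSig)$ is therefore
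\[ \tfrac{1}{2}\ln\det(2\pi e\,q'\bar\bSig) - H(\mathbf{W} \mid \bD') \; \leq \; \tfrac{1}{2}\ln\det\bar\bSig + \tfrac{1}{2}\ln\det\Big(\bar\bSig + \frac{\pi^2n^2}{\eta^2q'}\mathbf{I}\Big) - \E\ln\det\bSig_{\bth}. \]
The right-hand side tends to zero, because $\eta^2q' \to \infty$ and $\bSig_{\bth} \to \bSig$ uniformly over $\Vert\bth\Vert_1 \leq \eta$. By Pinsker's inequality, the law of $(\mathbf{W},\bD')$ is within $o(1)$ of a product law.

Combining the two steps, the law of $(\bar\bc,\bD)$ is within $o(1)$ of a product law, and hence also of the product of its own marginals. Under the latter law, every rule has expected loss at least $z_k$, which gives the last claim.
\end{proof}

The sequence $\tau_k$ depends only on $\Q^*$ and $h$. The feasible sets and the loss may change with $k$ in any way.

\section{Risk-averse follower} \label{sec: averse}
When $\alpha_f > 0$, the samples enter the constraints of the follower's linear program, and Lemma~\ref{lem: types} no longer applies. We show that the conclusion of Theorem~\ref{thm: neutral} fails as well. In our instances, every route is profitable except in one scenario of its own. The follower avoids a route if it has seen that scenario often enough, and the disclosed samples can prove that it has.

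\begin{theorem} \label{thm: averse}
Fix $\alpha_f \in (0,1)$ and $\alpha_l \in [0,1)$, and let $\varepsilon_f = 0$ and $\ell = \rho_l(\cdot,\Q^*)$. Put $J := \lceil 2/\alpha_f\rceil$ and $M := J2^s$ for an integer $s \geq 4$. Suppose that $k, M \geq 2/(1-\alpha_f)$ and $0 \leq h \leq k-1$. Then there is a flow interdiction instance with $2Js+1$ arcs, profits in $[0,1]$ and $|X| = M$ such that
\begin{equation} \label{eq: averse}
\frac{\Delta_h}{R} \; \geq \; \Prob\Big(\mathrm{Bin}\big(k,\tfrac{1}{M}\big) < \frac{k-h}{M}\Big) - Je^{-k/(3J)}.
\end{equation}
The probability in \textup{(\ref{eq: averse})} is at least
\begin{itemize}
\item[\textup{(\textit{i})}] $1/3$, if $k \geq 100M$ and $h \leq \sqrt{kM}/4$;
\item[\textup{(\textit{ii})}] $1 - k/M$, for every $h \leq k-1$.
\end{itemize}
\end{theorem}
\begin{proof}
\textit{The instance.} The follower sends one unit of flow from a source to a sink. These nodes are joined by a \textit{safe arc} and by $J$ internally disjoint chains. Each chain consists of $s$ consecutive pairs of parallel arcs. A path through a chain is identified with a pair $(j,\mathbf{v}) \in \{1,\ldots,J\} \times \{0,1\}^s$. The leader must leave one such path open and blocks all other arcs of the chains. We identify $\bx$ with the open path.

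The distribution $\Q^*$ is uniform on $M$ scenarios, also indexed by the paths. In scenario $(j,\mathbf{v})$, the arcs of path $(j,\mathbf{v})$ have profit $0$, the other arcs of chain $j$ have profit $1$, and all arcs of the other chains have profit $1/s$. Thus, a path earns $0$ in its own scenario, at least $1$ in the other scenarios of its chain, and exactly $1$ in all remaining scenarios. With $\beta := 1-\alpha_f$ and $\tau := \lceil (k-h)/M\rceil$, the safe arc has the constant profit
\[ b := 1 - \frac{\tau - 1/2}{\beta k}. \]
Our assumptions on $k$ and $M$ ensure that $0 < b < 1$.

Since the safe profit is constant, both $\rho_f$ and $\rho_l$ are affine in the amount of flow sent along the open path. By symmetry, all paths have the same value $\ell_1$ of $\rho_l$. This value is at least the mean profit of a path, $1 + (s/2-1)/J$. The leader's loss therefore lies in $[b,\ell_1]$, and we set $R := \ell_1 - b > 1/J$.

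\textit{The follower's response.} Let $N_{\bx}$ be the number of occurrences of scenario $\bx$ in $\bC$. The empirical left-tail CVaR of path $\bx$ is always at least $1 - N_{\bx}/(\beta k)$. If $N_{\bx} < \tau$, then this exceeds $b$, and the follower sends all flow along the path. Hence,
\begin{equation} \label{eq: averse blind}
z_k \geq b + R\;\Prob\big(\mathrm{Bin}(k,1/M) < \tau\big).
\end{equation}

Let $E$ be the event that, for every chain, at most $\alpha_fk$ samples come from the scenarios of that chain. Since $\alpha_f \geq 2/J$, the Chernoff bound gives $\Prob(E) \geq 1 - Je^{-k/(3J)}$. On $E$, every path earns exactly $1$ in at least $\beta k$ samples, so that its empirical CVaR equals $\max\{0, 1 - N_{\bx}/(\beta k)\}$. If $N_{\bx} \geq \tau$, then this is below $b$, and the follower uses only the safe arc.

\textit{The leader's rule.} The leader opens a path whose scenario occurs most often in $\bD$. By the pigeonhole principle, this scenario occurs at least $\tau$ times, whichever samples are withheld. On $E$, the loss is $b$. Thus, $z_h \leq b + RJe^{-k/(3J)}$, and subtracting this from (\ref{eq: averse blind}) proves (\ref{eq: averse}).

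\textit{The two cases.} For (\textit{i}), put $\lambda := k/M \geq 100$ and note that $(k-h)/M \geq \lambda - \sqrt{\lambda}/4$. Since $M \geq 48$, the binomial variance is at least $47\lambda/48$. The Berry--Esseen theorem with constant $0.56$ bounds the probability from below by $\Phi(-0.26) - 0.06 > 1/3$, where $\Phi$ is the standard normal distribution function. For (\textit{ii}), the probability is at least $\Prob(\mathrm{Bin}(k,1/M) = 0) \geq 1 - k/M$.
\end{proof}

Part (\textit{i}) shows that the threshold $\sqrt{k|X|}$ of Corollary~\ref{cor: any} is tight up to logarithmic factors, already when both players use CVaR. In part (\textit{ii}), take $s = \lceil 2\log_2 k\rceil$. For fixed $\alpha_f$, the network then has $O(\log k)$ arcs, and $\Delta_{k-1} = (1-o(1))R$. One disclosed sample is thus worth almost as much as full disclosure. By Theorem~\ref{thm: neutral}, a risk-neutral sample average follower on any network of this size can make $\Delta_h/R$ tend to zero by withholding $O(\sqrt{k}\log^2k)$ samples. This separation concerns worst-case instances, and it uses the fact that the follower solves (\ref{eq: follower}) exactly.

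\section{Conclusion} \label{sec: conclusion}
We have determined the worst-case value of a follower's partially disclosed data when the follower selects what to withhold. For a leader who knows the true distribution, and in the parameter range of Theorem~\ref{thm: lower}, this value is of order $\min\{1,\sqrt{k\ln M\ln T}/h\}$ times the range of the loss. The fraction of shared samples is therefore a poor measure of how much the leader knows. In fixed dimensions, a risk-neutral sample average follower can obtain almost full secrecy while disclosing all but a vanishing fraction of its data. A risk-averse follower may be exposed by a single sample.

Several questions remain open. The first is whether the bound of Theorem~\ref{thm: upper} extends to a follower that must report a narrow interval for each withheld sample. The second is the exact dependence on $m$, $n$ and $d$ in Theorem~\ref{thm: neutral}. The third is whether a Wasserstein radius of the order of the sampling error protects a risk-averse follower from the attack in Theorem~\ref{thm: averse}.

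\singlespacing
\begin{thebibliography}{99}
\bibitem{Bai2021} Y.~Bai, C.~Jin, H.~Wang, C.~Xiong (2021). Sample-efficient learning of Stackelberg equilibria in general-sum games. arXiv:2102.11494.
\bibitem{Bally2016} V.~Bally, L.~Caramellino (2016). Asymptotic development for the CLT in total variation distance. \textit{Bernoulli}, 22(4).
\bibitem{Bayrak2008} H.~Bayrak, M.~Bailey (2008). Shortest path network interdiction with asymmetric information. \textit{Networks}, 52(3).
\bibitem{Borrero2019} J.~S.~Borrero, O.~A.~Prokopyev, D.~Saur\'e (2019). Sequential interdiction with incomplete information and learning. \textit{Operations Research}, 67(1).
\bibitem{Broderick2020} T.~Broderick, R.~Giordano, R.~Meager (2020). An automatic finite-sample robustness metric: when can dropping a little data make a big difference? arXiv:2011.14999.
\bibitem{Dembo1991} A.~Dembo, T.~M.~Cover, J.~A.~Thomas (1991). Information theoretic inequalities. \textit{IEEE Transactions on Information Theory}, 37(6).
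\bibitem{DiTillio2021} A.~Di~Tillio, M.~Ottaviani, P.~N.~S{\o}rensen (2021). Strategic sample selection. \textit{Econometrica}, 89(2).
\bibitem{Efroimovich1979} S.~Yu.~Efroimovich (1979). Information contained in a sequence of observations. \textit{Problems of Information Transmission}, 15(3).
\bibitem{Gao2022} Y.~Gao (2022). Inference from selectively disclosed data. Working paper.
\bibitem{Giannopoulos2002} A.~Giannopoulos, M.~Hartzoulaki (2002). Random spaces generated by vertices of the cube. \textit{Discrete \& Computational Geometry}, 28(2).
\bibitem{Grossman1981} S.~J.~Grossman (1981). The informational role of warranties and private disclosure about product quality. \textit{Journal of Law and Economics}, 24(3).
\bibitem{Harris1960} T.~E.~Harris (1960). A lower bound for the critical probability in a certain percolation process. \textit{Proceedings of the Cambridge Philosophical Society}, 56(1).
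\bibitem{Hartmann2026} L.~M.~Hartmann, P.~Naghizadeh (2026). Decision-focused learning in network interdiction games. arXiv:2608.09036.
\bibitem{JoagDev1983} K.~Joag-Dev, F.~Proschan (1983). Negative association of random variables with applications. \textit{Annals of Statistics}, 11(1).
\bibitem{Ketkov2025} S.~S.~Ketkov, O.~A.~Prokopyev (2025). Data-driven interdiction with asymmetric cost uncertainty: a distributionally robust optimization approach. arXiv:2504.19022.
\bibitem{Last2017} G.~Last, M.~Penrose (2017). \textit{Lectures on the Poisson Process}. Cambridge University Press.
\bibitem{Lei2018} X.~Lei, S.~Shen, Y.~Song (2018). Stochastic maximum flow interdiction problems under heterogeneous risk preferences. \textit{Computers \& Operations Research}, 90.
\bibitem{Liang2020} A.~Liang (2020). Games of incomplete information played by statisticians. arXiv:1910.07018.
\bibitem{Lipton1994} R.~J.~Lipton, N.~E.~Young (1994). Simple strategies for large zero-sum games with applications to complexity theory. \textit{ACM Symposium on Theory of Computing}.
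\bibitem{Mahloujifar2019} S.~Mahloujifar, D.~I.~Diochnos, M.~Mahmoody (2019). The curse of concentration in robust learning: evasion and poisoning attacks from concentration of measure. \textit{AAAI Conference on Artificial Intelligence}.
\bibitem{Mak1999} W.-K.~Mak, D.~P.~Morton, R.~K.~Wood (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. \textit{Operations Research Letters}, 24.
\bibitem{Marton1986} K.~Marton (1986). A simple proof of the blowing-up lemma. \textit{IEEE Transactions on Information Theory}, 32(3).
\bibitem{Milgrom1981} P.~R.~Milgrom (1981). Good news and bad news: representation theorems and applications. \textit{Bell Journal of Economics}, 12(2).
\bibitem{Esfahani2018} P.~Mohajerin Esfahani, D.~Kuhn (2018). Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. \textit{Mathematical Programming}, 171.
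\bibitem{Smith2020} J.~C.~Smith, Y.~Song (2020). A survey of network interdiction models and algorithms. \textit{European Journal of Operational Research}, 283(3).
\bibitem{Strack2024} P.~Strack, K.~H.~Yang (2024). Privacy-preserving signals. \textit{Econometrica}, 92(6).
\bibitem{Zhang2019} H.~Zhang, Y.~Cheng, V.~Conitzer (2019). When samples are strategically selected. \textit{International Conference on Machine Learning}.
\end{thebibliography}

\end{document}
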